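\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage{cleveref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\cA{\mathcal A}\def\cD{\mathcal D}\def\cF{\mathcal F}\def\cG{\mathcal G}
\def\cH{\mathcal H}\def\cN{\mathcal N}\def\cP{\mathcal P}\def\cQ{\mathcal Q}
\def\cT{\mathcal T}\def\cW{\mathcal W}\def\cZ{\mathcal Z}
\def\Pr{\mathbf P}\def\E{\mathbf E}\def\Reals{\mathbb R}\def\Ball{\mathbb B}
\def\eps{\varepsilon}\def\risk{\mathcal R}\def\gen{\mathsf{gen}}
\def\dist{\mathsf{dist}}\def\fat{\mathsf{fat}}\def\mm{\mathfrak M}\def\d{\mathrm d}

\title{Sharp generalization bounds for coding schemes\\ with arbitrary reconstruction maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

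\begin{document}
\maketitle

\begin{abstract}
Lee and Raginsky proved that, for $n$ bounded samples in $\Reals^d$ with $d\ge3$, every class of coding schemes has generalization error $O(n^{-1/d})$. This paper determines the exact order of the best such bound, up to constants that do not depend on $d$. It is $n^{-1/2}$ for $d\le 3$, $\sqrt{\log\log n/n}$ for $d=4$, and $n^{-2/d}$ for $d\ge5$. Next, for data on a set of covering dimension $s<d$, we find the optimal exponent for all $s$ and $d$. For integer $s$, the rate is $n^{-1/\max\{2,q\}}$ up to logarithms, where $q=\sum_{j=1}^{d-1}2^{-\lceil j/s\rceil}$ is strictly smaller than both $s$ and $d/2$. The matching lower bounds hold for every learning algorithm. We then show that the same exponent governs data produced by Lipschitz generators, such as deep neural nets.
\end{abstract}

\section{Introduction}\label{sec:intro}
A \emph{coding scheme} replaces a high-dimensional vector by a latent code, from which a reconstruction map recovers an approximation of the vector. Vector quantizers, principal component analysis, and neural generators trained by latent optimization \cite{glo} are all of this type. When the reconstruction map is fitted to samples, one needs to know how far its empirical reconstruction error can be from the expected one. Maurer and Pontil \cite{mp} studied this question for linear maps, and Lee and Raginsky \cite{lr} for nonlinear maps. The umbrella bound \cite[Theorem~3.1]{lr} puts no restriction on the class of maps: for bounded data in $\Reals^d$, $d\ge3$, the generalization error is $O(n^{-1/d})$, with a constant that is exponential in $d$.

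That bound uses only that the reconstruction error is a Lipschitz function of the data point. Later work on optimal transport \cite{chizat,mnw,hsm} exploits concavity as well, and its methods give faster rates. But a reconstruction error has more structure still: it is the squared distance to a set. We show that, away from their zeros, such functions are only about as complex as convex functions of \emph{one variable fewer}. This has two consequences. First, it gives the exact order of the umbrella bound in the critical dimension $d=4$, where the factor $\log n$ obtained from concavity becomes $\sqrt{\log\log n}$, and no algorithm can avoid the latter. Second, it gives the optimal exponent for data of any covering dimension in any ambient dimension.

In \cref{sec:framework}, we recall the framework and reduce the complexity of a class of coding schemes to a packing problem. \Cref{sec:learn} contains the generalization bounds, the matching lower bounds, and a comparison with earlier work. \Cref{sec:nets} applies them to neural nets. The proofs are collected in \cref{sec:proof}.

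\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Ball$ for the closed unit ball of $\Reals^d$, and $|U|$ for Lebesgue measure in the appropriate dimension. The least number of closed balls of radius $r$ that cover $K$ is $\cN(K,r)$. The letters $C,c$ denote positive constants that depend only on their subscripts. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $d$ and, where it is present, $s$. Logarithms are natural unless a base is shown, and $n\ge3$ throughout.

\section{The framework of $k$-dimensional coding schemes}\label{sec:framework}
We work in the setting of \cite{lr}. The data $Z\sim P$ lie in a Borel set $\cZ\subset\Reals^d$ of diameter $D<\infty$, and the latent space is a compact set $\cH\subset\Reals^k$. A reconstruction map $f:\cH\to\cZ$ is \emph{admissible} if the minimum in
\[
e_f(z):=\min_{h\in\cH}\|z-f(h)\|^2=\dist(z,f(\cH))^2
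\]
is attained for each $z\in\cZ$. For a class $\cF$ of admissible maps, put $\risk(P,f):=\E_P\,e_f(Z)$ and $\risk(P,\cF):=\inf_{f\in\cF}\risk(P,f)$. None of the bounds below depends on $k$ or $\cH$.

\subsection{Relationship to shattering}
A class $\cG$ of real functions \emph{$\eta$-shatters} the points $z_1,\dots,z_N$ if there are levels $t_1,\dots,t_N$ with the following property: for each $I\subset\{1,\dots,N\}$, some $g\in\cG$ has $g(z_i)\le t_i$ for $i\in I$ and $g(z_i)\ge t_i+\eta$ for $i\notin I$. The largest such $N$ is denoted by $\fat(\cG,\eta)$.

Call a family of pairs $(z_i,y_i)_{i\le N}$ of points of $\Reals^d$ an \emph{$\eta$-matching} if
\begin{align}\label{eq:match}
\|z_i-y_j\|^2\ge\|z_i-y_i\|^2+\eta\qquad\text{for all }i\ne j.
\end{align}
Thus $y_i$ is the nearest reconstruction of $z_i$, with margin $\eta$. We call $\rho_i:=\|z_i-y_i\|$ the \emph{length} of the $i$th pair.

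\begin{proposition}\label{prop:shatter}
If $\{e_f:f\in\cF\}$ $\eta$-shatters $z_1,\dots,z_N\in\cZ$, then there are $y_i\in\cZ$ and $f_i\in\cF$ such that $(z_i,y_i)_{i\le N}$ is an $\eta$-matching and $\rho_i^2=e_{f_i}(z_i)$.
\end{proposition}

\subsection{Some results on the size of matchings}
Part (b) of the next proposition is the simplest instance of the loss of one dimension.

\begin{proposition}\label{prop:basic}
Let $(z_i,y_i)_{i\le N}$ be an $\eta$-matching with $0<\eta\le1$.
\begin{enumerate}
\item[(a)] The midpoints $(z_i+y_i)/2$ are $\sqrt\eta$-separated. If all the $z_i$ and $y_i$ lie in a set of diameter at most $1$, then $N\le(9/\eta)^{d/2}$.
\item[(b)] If the $z_i$ lie in a set of diameter at most $1$ and $1/6\le\rho_i\le1$ for all $i$, then $N\le C_d\,\eta^{-(d-1)/2}$.
\end{enumerate}
\end{proposition}

When the $z_i$ lie in a set of dimension $s$, the answer is the value of a finite-dimensional optimization problem. Let $\phi(u,x):=\min\{2u,x\}-\min\{u,x\}$. For $u,x\ge0$, this is the length of $[u,2u]\cap[0,x]$. For real $s>0$ and integers $m\ge1$, $d\ge2$, define
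\begin{align}\label{eq:pq}
p(s,m):=\max_{u\in[0,1/2]^m}\ \min_{x\in[0,1]}\Big\{s(1-x)+\sum_{j=1}^m\phi(u_j,x)\Big\},\qquad
q(s,d):=\max\Big\{\frac s2,\ p(s,d-1)\Big\}.
\end{align}

\begin{proposition}\label{prop:exponent}
For $0<s<d$ we have $q(s,d)<\min\{s,d/2\}$. If $s\ge d-1$, then $q(s,d)=s/2$. If $s$ is an integer, then $u_j=2^{-\lceil j/s\rceil}$ is a maximizer in \eqref{eq:pq} and $p(s,m)=\sum_{j\le m}u_j$. In particular,
\begin{align}\label{eq:integer}
q(s,d)=p(s,d-1)=\sum_{j=1}^{d-1}2^{-\lceil j/s\rceil}\qquad\text{for }s=1,\dots,d-1.
\end{align}
\end{proposition}

The main geometric result of the paper is the following.

\begin{proposition}\label{prop:count}
Let $d\ge2$ and $0<s<d$, and suppose that $\cN(K,r)\le Ar^{-s}$ for $0<r\le1$. For $0<\eta\le1$, every $\eta$-matching with $z_i\in K$ and $\rho_i\le1$ for all $i$ has size
\[
N\le C_{s,d}\,A\,\eta^{-q(s,d)}\log^3(e/\eta).
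\]
\end{proposition}

\section{Learning coding schemes}\label{sec:learn}
Let $P_n$ be the empirical distribution of $n$ independent samples from $P$. The \emph{generalization error} of $\cF$ is
\[
\gen(P,\cF):=\sup_{f\in\cF}|\risk(P,f)-\risk(P_n,f)|.
\]
It is measurable, since the $e_f$ are uniformly bounded and uniformly Lipschitz on a bounded set. To state lower bounds, we associate with a set $\cQ$ of distributions on $\cZ$ the \emph{minimax excess error}
\[
\mm_n(\cQ):=\sup_{\cH,\cF}\ \inf_{\widehat f}\ \sup_{P\in\cQ}\ \E\big[\risk(P,\widehat f\,)-\risk(P,\cF)\big].
\]
Here $\cF$ ranges over finite classes of admissible maps, and $\widehat f$ over all, possibly randomized, learning algorithms with values in $\cF$. Empirical risk minimization (ERM) has excess error at most $2\,\gen(P,\cF)$. A lower bound on $\mm_n$ is therefore also a lower bound on the worst-case value of $2\,\E\,\gen(P,\cF)$.

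To our knowledge, the best bounds available so far for an arbitrary class $\cF$ come from the literature on empirical optimal transport. The function $\|z\|^2-e_f(z)$ is convex and Lipschitz. Hence the argument of Chizat et al.\ \cite[Theorem~2]{chizat}, which rests on Bronshtein's entropy bound \cite{bronshtein}, gives the rates $n^{-1/2}$, $n^{-1/2}\log n$ and $n^{-2/d}$ for $d<4$, $d=4$ and $d>4$, with constants that depend on $d$; see also Manole and Niles-Weed \cite{mnw}. For data of dimension $s>2$, Lee and Raginsky point out that the results of Weed and Bach \cite{wb} give $n^{-1/s}$. The entropy bounds of Hundrieser et al.\ \cite{hsm} improve this to $n^{-2/s}$ for $s>4$ when the support is a $C^2$ submanifold. Without smoothness, the combined rate is $n^{-1/\max\{2,\min\{s,d/2\}\}}$, up to a logarithm.

\subsection{A generalization bound for arbitrary distributions}
Define
\[
\psi_d(n):=\begin{cases} n^{-1/2},& d\le3,\\ n^{-1/2}\sqrt{\log\log n},& d=4,\\ n^{-2/d},& d\ge5.\end{cases}
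\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every $d$, every $P$ on $\cZ$ and every class $\cF$ of admissible maps, $\E\,\gen(P,\cF)\le CD^2\psi_d(n)$. Moreover, for every $\delta\in(0,1)$,
\[
\gen(P,\cF)\le CD^2\psi_d(n)+D^2\sqrt{\frac{\log(1/\delta)}{2n}}
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\cZ$ be a closed ball of diameter $D$, and let $\cP(\cZ)$ be the set of all distributions on it. There is an absolute constant $c>0$ such that $\mm_n(\cP(\cZ))\ge cD^2\psi_d(n)$ for all $d$ and $n$.
\end{theorem}

Thus both the worst-case generalization error and the minimax excess error are of order $D^2\psi_d(n)$, uniformly in $d$ and $n$.

\begin{remark}
For $d\ne4$, the exponents are those given by \cite{bronshtein,chizat}, and the lower bounds use standard constructions. In these dimensions our addition is that the constants are absolute. For $d=4$, both bounds are new. The iterated logarithm arises because the distance to $f(\cH)$ selects a single scale near each data point. The fluctuations at the roughly $\log n$ relevant scales therefore enter through their maximum, and not through their sum.
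\end{remark}

\subsection{Generalization error for distributions with low-dimensional support}
For $A\ge1$, let $\cP_{s,A}$ be the set of distributions that are concentrated on some Borel set $K\subset\cZ$ with
\[
\cN(K,r)\le A(D/r)^s\qquad\text{for }0<r\le D.
\]
The set $K$ need not be smooth or known, and the reconstruction maps need not take values in it.

\begin{theorem}\label{thm:intrinsic}
Let $d\ge2$, $0<s<d$ and $q=q(s,d)$. For every $P\in\cP_{s,A}$ and every class $\cF$ of admissible maps,
\[
\E\,\gen(P,\cF)\le C_{s,d}\,D^2\cdot\begin{cases}(A/n)^{1/2},& q<2,\\ (A\log^5n/n)^{1/2},& q=2,\\ (A\log^3n/n)^{1/q},& q>2.\end{cases}
\]
With $D^2\sqrt{\log(1/\delta)/(2n)}$ added, the bound holds for $\gen(P,\cF)$ with probability at least $1-\delta$. Conversely, if $\cZ$ is a closed ball, then
\[
\mm_n(\cP_{s,1})\ge c_{s,d}\,D^2\,n^{-1/\max\{2,q\}}.
\]
\end{theorem}

By \cref{prop:exponent}, this improves the earlier rate by a power of $n$ whenever $2<s<d$ and $d\ge5$. Here are some examples, with logarithms omitted.
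\begin{center}
\begin{tabular}{l|ccccc}
$(s,d)$ & $(3,5)$ & $(3,6)$ & $(4,8)$ & $(4,9)$ & $(9,10)$\\ \hline
earlier rate & $n^{-2/5}$ & $n^{-1/3}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/5}$\\
optimal rate & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-4/11}$ & $n^{-1/3}$ & $n^{-2/9}$
\end{tabular}
\end{center}

\begin{remark}
\Cref{thm:intrinsic} cannot be proved by passing to the class of all Lipschitz convex functions. Run with $m=d$, the construction in \cref{ssec:pf_intrinsic} gives $4n$ points of an $s$-dimensional set that this larger class shatters at scale $\asymp n^{-1/p(s,d)}$. For integer $s<d$, we have $p(s,d)=q(s,d)+2^{-\lceil d/s\rceil}$.
\end{remark}

\begin{remark}
We do not claim that the logarithms in \cref{thm:intrinsic} are optimal. Its hypothesis concerns the covering numbers of the support, whereas the Wasserstein dimension of \cite{wb} allows a small mass to be discarded at each scale. In all our lower bounds, the class and the distributions depend on $n$.
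\end{remark}

\section{Deep neural nets as generators and reconstruction maps}\label{sec:nets}
A common model of high-dimensional data is $Z=G(H)$, where $H$ takes values in $[0,1]^s$ and $G$ is a neural net. With ReLU activations, $G$ is Lipschitz, but its range has creases and may intersect itself, so bounds for $C^2$ manifolds do not apply uniformly. For an integer $s$, let $\cP_s^{\mathrm{Lip}}$ be the set of distributions on $\cZ$ that are concentrated on the range of some $D$-Lipschitz map $[0,1]^s\to\Reals^d$.

\begin{theorem}[Lipschitz generator]\label{thm:lip}
Let $1\le s\le d-1$, and let $q$ be given by \eqref{eq:integer}. The upper bounds of \cref{thm:intrinsic} hold on $\cP_s^{\mathrm{Lip}}$ with $A=C_s$. If $\cZ$ is a closed ball, then $\mm_n(\cP_s^{\mathrm{Lip}})\ge c_{s,d}\,D^2n^{-1/\max\{2,q\}}$.
\end{theorem}

The upper bounds apply when $\cF$ consists of neural nets with outputs in $\cZ$, of any depth, width and weights. They complement the bounds of \cite[Section~4]{lr}, which decay like $n^{-1/2}$ up to logarithms but grow with the size or the norms of the net. The lower bound concerns the worst class $\cF$, so a particular architecture may do better.

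\begin{thebibliography}{99}
\bibitem{afm} S.~Arya, G.~D. da~Fonseca, and D.~M. Mount. Polytope approximation and the Mahler volume. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2012.
\bibitem{aurenhammer} F.~Aurenhammer. Power diagrams: properties, algorithms and applications. \emph{SIAM Journal on Computing}, 16(1):78--96, 1987.
\bibitem{bll} P.~L. Bartlett, T.~Linder, and G.~Lugosi. The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44(5):1802--1813, 1998.
\bibitem{glo} P.~Bojanowski, A.~Joulin, D.~Lopez-Paz, and A.~Szlam. Optimizing the latent space of generative networks. In \emph{International Conference on Machine Learning}, 2018.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bronshtein} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17(3):393--398, 1976.
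\bibitem{chizat} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
\bibitem{djhs} D.~L. Donoho, I.~M. Johnstone, J.~C. Hoch, and A.~S. Stern. Maximum entropy and the nearly black object. \emph{Journal of the Royal Statistical Society B}, 54(1):41--81, 1992.
\bibitem{dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis}, 1(3):290--330, 1967.
\bibitem{hsm} S.~Hundrieser, T.~Staudt, and A.~Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
\bibitem{john} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.
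\bibitem{lr} J.~Lee and M.~Raginsky. Learning finite-dimensional coding schemes with nonlinear reconstruction maps. arXiv:1812.09658, 2018.
\bibitem{mnw} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Annals of Applied Probability}, 34(1B), 2024.
\bibitem{mp} A.~Maurer and M.~Pontil. $K$-dimensional coding schemes in Hilbert spaces. \emph{IEEE Transactions on Information Theory}, 56(11):5839--5846, 2010.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{rv} M.~Rudelson and R.~Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Annals of Mathematics}, 164(2):603--648, 2006.
\bibitem{wb} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25(4A):2620--2648, 2019.
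\bibitem{whitney} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Transactions of the American Mathematical Society}, 36(1):63--89, 1934.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proof}
By scaling, we take $D=1$. Two auxiliary results of a standard kind, \cref{lem:rad,lem:lower}, are stated and proved at the end.

\subsection{Proof of \cref{prop:shatter}}
For each $i$, take $f_i$ with $e_{f_i}(z_i)\le t_i$ and $e_{f_i}(z_j)\ge t_j+\eta$ for $j\ne i$. Let $y_i$ be a point of $f_i(\cH)$ nearest to $z_i$. Then $\|z_i-y_j\|^2\ge e_{f_j}(z_i)\ge t_i+\eta\ge\rho_i^2+\eta$ for $i\ne j$.

\subsection{Proof of \cref{prop:basic}}
(a) We use Minty's parametrization of monotone sets \cite{minty}. Adding \eqref{eq:match} for $(i,j)$ and $(j,i)$ gives $\langle z_i-z_j,y_i-y_j\rangle\ge\eta$. Since $\|(a+b)/2\|^2\ge\langle a,b\rangle$, the midpoints are $\sqrt\eta$-separated. Under the diameter condition they lie in a ball of radius $1$, so $N\le(1+2/\sqrt\eta)^d\le(9/\eta)^{d/2}$.

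(b) Let $x=z_i+\tau(y_i-z_i)+v$ with $1/3\le\tau\le2/3$ and $\|v\|<\sqrt\eta/3$. Fix $j\neq i$ and put $u=y_j-y_i$. The difference $\|x-y_j\|^2-\|x-y_i\|^2$ is affine in $x$, and so it is at least
\[
(1-\tau)\eta+\tau\|u\|^2-2\langle v,u\rangle\ge\tfrac13(\eta+\|u\|^2)-2\|v\|\|u\|>0.
\]
Hence the sets of such points $x$ are disjoint for distinct $i$. Each contains a cylinder of length $1/18$ and radius $\sqrt\eta/3$, and all lie in one ball of radius $2$. Comparing volumes gives the claim.

\subsection{Proof of \cref{prop:exponent}}
Fix an integer $t\ge1$. Let $X$ equal $1$ with probability $2^{1-t}$, and $2^{-l}$ with probability $2^{l-t}$ for $1\le l<t$. Then $\E X=(t+1)2^{-t}$. For $u\in[0,1/2]$, put $a_l=\min\{2^lu,1\}$. We have $2^l\phi(u,2^{-l})=a_{l+1}-a_l$ and $a_1=2a_0$, so $\E\phi(u,X)=2^{-t}a_t\le2^{-t}$. Bounding the minimum in \eqref{eq:pq} by the mean gives
\begin{align}\label{eq:pbound}
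p(s,m)\le s-2^{-t}\big((t+1)s-m\big).
\end{align}
The choice $t=1$ gives $p\le m/2$, and $t=\lceil m/s\rceil$ gives $p<s$. This proves the first two claims.

Now let $s$ be an integer and $u_j=2^{-\lceil j/s\rceil}$. Almost every point lies in at most $s$ of the intervals $[u_j,2u_j]$. The expression in braces in \eqref{eq:pq} is therefore nonincreasing in $x$, and its minimum is $\sum_ju_j$. With $t=\lceil m/s\rceil$, this sum is $s(1-2^{1-t})+(m-(t-1)s)2^{-t}$, which equals the right side of \eqref{eq:pbound}. It is at least $s/2$ when $s\le m$, which gives \eqref{eq:integer}.

\subsection{Proof of \cref{prop:count}}
We assign $d-1$ widths to each pair, and prove one packing inequality at each scale. The widths come from the cells of a power diagram \cite{aurenhammer}. The idea of playing a convex cell against its polar is familiar from polytope approximation \cite{afm}. To gain a dimension, we slice each cell by spheres and average over their radii.

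\begin{lemma}\label{lem:pack}
Let $d\ge2$ and $0<\eta\le1$, and let $(z_i,y_i)_{i\le N}$ be an $\eta$-matching with $1\le\rho_i\le2$ for all $i$. There are numbers $w_{i,1},\dots,w_{i,d-1}>0$ such that, for every $r\in[\eta,1]$,
\[
\sum_{i=1}^N\theta_i(r)\lesssim\log(e/\eta)\,\cN(\{z_1,\dots,z_N\},r),\qquad\text{where}\quad
\theta_i(r):=\prod_{j=1}^{d-1}\frac{w_{i,j}^2+\eta/r}{w_{i,j}+\eta/r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cells.} Put $g_0:=0$ and, for $1\le i\le N$,
\[
g_i(y):=\rho_i^2+\eta-\|y-z_i\|^2,\qquad \mu_i:=\min_{0\le j\le N,\ j\ne i}(g_i-g_j),\qquad U_i:=\{\mu_i\ge\eta/2\}.
\]
The function $\mu_i$ is concave, and $\mu_i(y_i)=g_i(y_i)=\eta$ by \eqref{eq:match}. So $U_i$ is a compact convex subset of $z_i+3\Ball$, on which $\eta/2\le g_i\le5$. Each $\max\{g_j,0\}$ is $6$-Lipschitz, so $\mu_i$ is $12$-Lipschitz on $z_i+3\Ball$. Hence
\begin{align}\label{eq:smallball}
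y_i+(\eta/24)\Ball\subset U_i.
\end{align}
By John's theorem \cite{john}, there are a point $c_i$ and a positive definite matrix $M_i$ with
\[
c_i+M_i\Ball\subset U_i\subset c_i+dM_i\Ball.
\]
Let $W_i:=\{v:\|M_iv\|\le a\eta\}$, where the constant $a=a(d)\le1/(128d)$ is fixed in Step 4. By \eqref{eq:smallball}, $\|M_i^{-1}\|\le24d/\eta$. Thus $\|v\|\le24ad$ on $W_i$.

\emph{Step 2: disjointness.} We claim that, for each level $\ell$, the sets
\[
\Omega_i(\ell):=\{z_i+\tau(y-z_i)+v:\ y\in U_i,\ g_i(y)=\ell,\ 0\le\tau\le\tfrac12,\ v\in W_i\}
\]
are pairwise disjoint. Let $x=z_i+\tau(y-z_i)+v$ be as above, and let $y'\in U_j$, $j\ne i$, satisfy $g_j(y')=\ell$. The largest of $g_0(y'),\dots,g_N(y')$ is $g_j(y')$, so
\[
\Gamma:=g_j(y')-g_i(y')=-\mu_i(y')\ge\eta/2.
\]
By concavity, $y_i+\lambda(y'-y_i)\in U_i$ for $\lambda=\eta/(2\eta+2\Gamma)$. Since $U_i-U_i\subset2dM_i\Ball$, we get
\[
\|M_i^{-1}(y'-y)\|\le2d(\lambda^{-1}+1)\le16d\,\Gamma/\eta,
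\]
and so $|\langle v,y'-y\rangle|\le\Gamma/8$. Also $\|z_i-y'\|^2-\|z_i-y\|^2=\ell-g_i(y')=\Gamma$. Therefore
\[
\|x-y'\|^2-\|x-y\|^2=(1-\tau)\Gamma+\tau\|y'-y\|^2-2\langle v,y'-y\rangle\ge\Gamma/4>0.
\]
If $x$ also belonged to $\Omega_j(\ell)$ through the point $y'$, the opposite inequality would hold as well. This proves the claim.

\emph{Step 3: widths.} In Steps 3--5 we fix $i$, translate so that $z_i=0$, and write $g,c,M,W$ for $g_i,c_i,M_i,W_i$. Put $\gamma:=\|M\|$ and $\ell_0:=g(c)$. Then
\[
g(c+M\xi)=\ell_0-2\langle Mc,\xi\rangle-\|M\xi\|^2.
\]
This is positive for $\|\xi\|\le1$. Hence $2\|Mc\|\le\ell_0$, and $g\le2\ell_0$ on $c+M\Ball$. The oscillation of $g$ on $U_i$ is at most $4d\|Mc\|+d^2\gamma^2$. It is at least $\ell_0-\eta$, and also at least $\eta/6$ by \eqref{eq:smallball}. It follows that $\ell_0\lesssim\|Mc\|+\gamma^2$.

Choose a unit vector $u$ with $Mu=\gamma u$ and $\langle c,u\rangle\ge0$. Let
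\[
\bar c:=c+\tfrac12\gamma u,\qquad E:=\bar c+\tfrac18M\Ball\subset c+M\Ball.
\]
Since $\|M\bar c\|^2\ge\|Mc\|^2+\gamma^4/4$, we have
\begin{align}\label{eq:normal}
\|M\bar c\|\ge\gamma^2/2\qquad\text{and}\qquad\|M\bar c\|\gtrsim\ell_0.
\end{align}
For $b>0$, let $T_b:=M(M^2+bI)^{-1/2}$. Then $\|T_bM\|=\gamma^2/\sqrt{\gamma^2+b}$ and $\|T_b\bar c\|\ge\|M\bar c\|/\sqrt{\gamma^2+b}$. So \eqref{eq:normal} gives
\begin{align}\label{eq:stable}
\|M(y-\bar c)\|\le\tfrac14\|M\bar c\|,\qquad\|T_b(y-\bar c)\|\le\tfrac14\|T_b\bar c\|\qquad(y\in E,\ b>0).
\end{align}
For $y\in E$, we now have $\|y\|^2\ge\|My\|^2/\gamma^2\gtrsim\ell_0$. We also have $\|y\|^2\ge1-g(y)\ge1-2\ell_0$. Together these show that $\|y\|\gtrsim1$ on $E$.

For $y\in E$, let $w_1(y),\dots,w_{d-1}(y)$ be the semiaxes of the ellipsoid $M\Ball\cap y^\perp$. Their squares are the eigenvalues of the compression of $M^2$ to $(My)^\perp$. By the cofactor formula, the compression of a positive definite matrix $S$ to the hyperplane with unit normal $\nu$ has determinant $\det S\cdot\langle\nu,S^{-1}\nu\rangle$. Hence
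\begin{align}\label{eq:Delta}
\Delta_y(b):=\prod_{j=1}^{d-1}(w_j(y)^2+b)=\det(M^2+bI)\,\frac{\|T_by\|^2}{\|My\|^2}.
\end{align}
Define $w_{i,j}:=w_j(\bar c)$ and $\Delta:=\Delta_{\bar c}$. By \eqref{eq:stable}, $\Delta_y(b)\asymp\Delta(b)$ for all $y\in E$ and $b>0$.

\emph{Step 4: the volume of a tube.} Fix $r\in[\eta,1]$ and put $\beta:=\eta/r$. For $y\in E$, let
\[
\cT_y:=\{\tau y+v:\ r/4\le\tau\le1/2,\ v\in W\}\cap3r\Ball.
\]
A projection of a polar body is the polar of the corresponding section. The orthogonal projection of $W$ onto $y^\perp$ is therefore an ellipsoid with semiaxes $a\eta/w_j(y)$. Its intersection $X$ with $r\Ball$ satisfies
\[
|X|\gtrsim\prod_{j=1}^{d-1}\min\Big\{r,\frac{a\eta}{w_j(y)}\Big\}\ge\prod_{j=1}^{d-1}\frac{a\eta}{w_j(y)+\beta}\gtrsim\frac{\eta^{d-1}}{\sqrt{\Delta(\beta^2)}}.
\]
Since $W$ is symmetric, at least half of $X$, by measure, consists of points $x'$ such that $x'-\sigma y\in W$ for some $\sigma\ge0$. Here $\sigma\le24ad/\|y\|$. The lower bound on $\|y\|$ from Step 3 does not involve $a$, so we can fix $a$ to make $\sigma\le1/8$. For such $x'$ and $t\in[r/4,3r/8]$, the point $x'+ty=(\sigma+t)y+(x'-\sigma y)$ lies in $\cT_y$. Thus
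\begin{align}\label{eq:tube}
|\cT_y|\gtrsim r\,\eta^{d-1}/\sqrt{\Delta(\beta^2)}.
\end{align}

\emph{Step 5: the overlap of the tubes.} Let $F(x):=\{y\in E:x\in\cT_y\}$ and $L(x):=g(F(x))$. Both set-valued maps have compact graphs, so the integrals below are well defined. Suppose that $F(x)$ is nonempty, and fix $y'\in F(x)$. For any $y\in F(x)$, write $x=\tau y+v=\tau'y'+v'$. Then
\[
y-y'=(\tau'/\tau-1)y'+(v'-v)/\tau,
\]
so $M(y-y')$ is within $8a\beta$ of the line spanned by $\nu:=My'/\|My'\|$. Also $y-y'=M\xi$ with $\|\xi\|\le1/4$. Hence $(M^2+\beta I)\xi$ is within $\beta$ of that line. In other words,
\[
y=y'+M(M^2+\beta I)^{-1}(\zeta+t\nu)\qquad\text{with }\zeta\perp\nu,\ \|\zeta\|\le\beta,\ t\in\Reals.
\]
We use $(\zeta,t)$ as coordinates; the Jacobian is $\det M/\det(M^2+\beta I)$. For fixed $\zeta$, the values of $t$ with $y\in E$ form an interval. On this interval, \eqref{eq:stable} gives
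\[
-\frac{\partial}{\partial t}g(y)=\frac{2\langle T_\beta y,T_\beta y'\rangle}{\|My'\|}\gtrsim\frac{\|T_\beta\bar c\|^2}{\|M\bar c\|}.
\]
So the set of $t$ with $y\in F(x)$ has measure $\lesssim|L(x)|\,\|M\bar c\|/\|T_\beta\bar c\|^2$. Integrating over $\zeta$, and using \eqref{eq:Delta} and \eqref{eq:normal}, we get
\[
|F(x)|\lesssim\frac{\det M\cdot\beta^{d-1}}{\Delta(\beta)}\cdot\frac{|L(x)|}{\|M\bar c\|}
\lesssim\frac{\det M\cdot\beta^{d-1}}{\Delta(\beta)}\int_{L(x)}\frac{\d\ell}{\ell}.
\]
The last step uses $L(x)\subset(0,2\ell_0]$. On the other hand, $\int|F(x)|\,\d x=\int_E|\cT_y|\,\d y$ and $|E|\asymp\det M$. With \eqref{eq:tube}, this yields
\begin{align}\label{eq:single}
\int_{\Reals^d}\int_{L(x)}\frac{\d\ell}{\ell}\,\d x\gtrsim r^d\,\frac{\Delta(\beta)}{\sqrt{\Delta(\beta^2)}}\ge r^d\,\theta_i(r).
\end{align}

\emph{Step 6: summation.} Undo the translation, and write $L_i(x)$ for the set $L(x)$ of the $i$th pair. If $\ell\in L_i(x)$, then $x\in\Omega_i(\ell)$ and $\|x-z_i\|\le3r$. By Step 2, the sets $L_1(x),\dots,L_N(x)$ are disjoint subsets of $[\eta/2,5]$. Summing \eqref{eq:single} over $i$ gives
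\[
r^d\sum_i\theta_i(r)\lesssim\log(10/\eta)\,\Big|\bigcup_i(z_i+3r\Ball)\Big|\lesssim\log(e/\eta)\,r^d\,\cN(\{z_1,\dots,z_N\},r).\qedhere
\]
\end{proof}

We now prove the proposition. Write $p=p(s,d-1)$. The pairs of length at most $4\sqrt\eta$ have $\sqrt\eta$-separated midpoints within $2\sqrt\eta$ of $K$. Their number is $\lesssim\cN(K,\sqrt\eta)\le A\eta^{-s/2}$. Divide the other pairs into $\lesssim\log(e/\eta)$ groups with $\rho\le\rho_i<2\rho$, where $\rho\in[2\sqrt\eta,1]$ is a power of two.

Consider one group, of size $N_\rho$, and dilate it by $1/\rho$. It becomes an $\eta'$-matching with $\eta'=\eta/\rho^2\le1/4$, and \cref{lem:pack} gives
\begin{align}\label{eq:scales}
\sum_i r^s\theta_i(r)\lesssim A\rho^{-s}\log(e/\eta)\qquad\text{for }\eta'\le r\le1.
\end{align}
For a fixed $i$, write $w_{i,j}=(\eta')^{u_j}$ and $r=(\eta')^{1-x}$ with $x\in[0,1]$. Then
\[
r^s\theta_i(r)\ge2^{1-d}\,(\eta')^{s(1-x)+\sum_j\phi(u_j,x)}.
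\]
Replacing $u_j$ by the nearest point of $[0,1/2]$ does not decrease $\phi(u_j,x)$ for any $x\in[0,1]$. By \eqref{eq:pq}, there is thus an $r\in[\eta',1]$ with $r^s\theta_i(r)\gtrsim(\eta')^p$. Changing $r$ by a factor of at most two changes $r^s\theta_i(r)$ by a bounded factor, so we may take $r/\eta'$ to be a power of two. Summing \eqref{eq:scales} over these $\lesssim\log(e/\eta)$ values of $r$, we obtain
\[
N_\rho\lesssim A\rho^{2p-s}\eta^{-p}\log^2(e/\eta).
\]
For $\sqrt\eta\le\rho\le1$, we have $\rho^{2p-s}\eta^{-p}\le\max\{\eta^{-p},\eta^{-s/2}\}=\eta^{-q(s,d)}$. It remains to sum over the groups.

\subsection{Proof of \cref{thm:upper}}
Since $0\le e_f\le1$, the high-probability bound follows from the bound in expectation by McDiarmid's inequality. By symmetrization \cite{blm}, it is enough to bound
\[
R:=\E_\eps\sup_{f\in\cF}\Big|\frac1n\sum_{i=1}^n\eps_ie_f(z_i)\Big|
\]
for fixed $z_1,\dots,z_n\in\cZ$ and independent random signs $\eps_i$.

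By \cref{prop:shatter} and \cref{prop:basic}(a), \cref{lem:rad} applies with $V(t)=(9/t)^{\max\{d,3\}/2}$. For $d\le3$, take $\alpha=0$. For $d\ge5$, take $\alpha=9n^{-2/d}$; there is nothing to prove if $\alpha>1$. Then
\[
n^{-1/2}\int_\alpha^\infty(9/t)^{d/4}\,\d t=\frac{\alpha}{d/4-1}\le4\alpha,
\]
so $R\le Cn^{-2/d}$ with an absolute constant.

For $d=4$, we use a Whitney decomposition \cite{whitney}. Translate so that $\cZ\subset Q_0:=[0,2)^4$. Consider the dyadic subcubes $Q$ of $Q_0$ with sides $r_Q=2^{1-j}$, where $0\le j\le J:=\lceil\log_2n\rceil$. Call $Q$ \emph{free} for $f$ if $\dist(\cdot,f(\cH))\ge r_Q$ on $Q$. The cube $Q_0$ is not free. Let $\cW_f$ be the family of maximal free cubes; these are disjoint. The parent of $Q\in\cW_f$ is not free and has diameter $4r_Q$, so
\[
r_Q\le\dist(\cdot,f(\cH))\le6r_Q\qquad\text{on }Q.
\]
A point of $\cZ$ that is not covered by $\cW_f$ lies in a cube of side at most $2/n$ that is not free. At such a point, $e_f\le36/n^2$.

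For each $Q$, let $n_Q$ be the number of indices with $z_i\in Q$. Let $\cG_Q$ consist of the functions $e_f/(36r_Q^2)$ on $Q\cap\cZ$, for all $f$ with $Q\in\cW_f$. Put
\[
\xi_Q:=n_Q^{-1/2}\sup_{g\in\cG_Q}\Big|\sum_{i:\,z_i\in Q}\eps_ig(z_i)\Big|,
\]
with $\xi_Q=0$ if $n_Q=0$ or $\cG_Q$ is empty. After a dilation by $1/(6r_Q)$, \cref{prop:shatter} and \cref{prop:basic}(b) give $\fat(\cG_Q,t)\le Ct^{-3/2}$. Hence $\E\xi_Q\le C$ by \cref{lem:rad} with $\alpha=0$. McDiarmid's inequality then gives $\Pr(\xi_Q>C+t)\le e^{-t^2/2}$. Each $z\in Q_0$ lies in $J+1$ cubes, so a union bound gives $\E\max_{Q\ni z}\xi_Q^2\le C\log(J+2)$.

Since $r_Q^4=|Q|$, the Cauchy--Schwarz inequality shows that, for every $f$,
\[
\Big|\sum_{i=1}^n\eps_ie_f(z_i)\Big|\le\frac{36}n+36\sum_{Q\in\cW_f}r_Q^2\sqrt{n_Q}\,\xi_Q
\le\frac{36}n+36\sqrt n\,\Big(\int_{Q_0}\max_{Q\ni z}\xi_Q^2\,\d z\Big)^{1/2}.
\]
The right side does not depend on $f$. Taking expectations gives $R\le C\sqrt{\log\log n/n}$.

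\subsection{Proof of \cref{thm:lower}}
Every nonempty compact subset of $\cZ$ is a continuous image of the Cantor set. In all lower bounds we therefore take $\cH$ to be the Cantor set, and describe each reconstruction map by its range.

For $d\le3$, apply \cref{lem:lower}(a). For $d\ge5$, let $\eps=\frac14(4n)^{-1/d}$, and let $K$ be a maximal $\eps$-separated subset of the ball of radius $1/4$ concentric with $\cZ$. By volume, $K$ has at least $4n$ points. For a fixed unit vector $v$ and $\omega\in\{0,1\}^K$, we have
\begin{align}\label{eq:shift}
\dist(z,S_\omega)^2=\eps^2\omega_z/4\quad\text{on }K,\qquad\text{where }S_\omega:=\{z+\tfrac12\eps\omega_zv:z\in K\}.
\end{align}
\Cref{lem:lower}(b) gives $\mm_n\ge\eps^2/16\ge cn^{-2/d}$.

Now let $d=4$. By \cref{lem:lower}(a), we may assume that $n$ exceeds an absolute constant. We work in $5\Ball$, which changes only the constant. The idea is to hide a perturbation at an unknown scale near each point, using a sparse prior as in the estimation of nearly black objects \cite{djhs}.

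\paragraph{Bumps and perturbations}
Let $b\ge4$ be a power of two, fixed below, and put $J:=\lfloor\log n/(8\log b)\rfloor$. Let $\cD$ consist of the grid cubes of $[0,1)^4$ with sides $b^{-j}$, $1\le j\le J$. For $Q\in\cD$ with side $r_Q$ and center $c$, let $Q^+$ be the open subcube on which $z_l>c_l$ for all $l$. Define
\[
\varphi_Q(z):=\dist(z,\Reals^4\setminus Q^+)^2,\qquad
\chi_Q(z):=-\mathbf 1_Q(z)\prod_{l=1}^4\operatorname{sign}(z_l-c_l),\qquad
a_{Q,Q'}:=r_{Q'}^{-2}\int\varphi_Q\chi_{Q'}.
\]
We have $\int\varphi_Q=\kappa r_Q^6$ for an absolute constant $\kappa>0$, so $a_{Q,Q}=-\kappa|Q|$. If $Q'$ is the ancestor of $Q$ that is $j$ generations above it, then $|a_{Q,Q'}|\le\kappa b^{-2j}|Q|$.

Next consider the descendants $Q'$ of side $r'=b^{-j}r_Q$ that meet $Q^+$. On $Q^+$, we have $\varphi_Q=\min_l\delta_l^2$, where $\delta_l$ is the distance from $z_l$ to the endpoints of the $l$th side of $Q^+$. On $Q'$, each $\delta_l$ lies in an interval $[m_lr',(m_l+1)r']$ with $m_l$ an integer. If the $m_l$ are not all equal, then $\varphi_Q$ is independent of some coordinate on $Q'$, and $a_{Q,Q'}=0$. There are $4r_Q/r'$ remaining cubes. On each of them, $\varphi_Q$ has oscillation at most $r_Qr'/2$, so $|a_{Q,Q'}|\le r_Q(r')^3/2$. This generation therefore contributes at most $2b^{-2j}|Q|$. We can thus fix an absolute constant $b$ such that
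\begin{align}\label{eq:cross}
\sum_{Q'\ne Q}|a_{Q,Q'}|\le\frac{2+\kappa}{b^2-1}\,|Q|\le\frac{\kappa}{10}|Q|.
\end{align}

\paragraph{The distributions and the class}
Let $\lambda^2:=\frac12\log J$ and $z_0:=(4,0,0,0)$. For $\theta\in\{0,1\}^{\cD}$, let $P_\theta$ be the equal mixture of the point mass at $z_0$ and the density
\[
p_\theta:=1+\frac{\lambda}{\sqrt n}\sum_{Q\in\cD}\theta_Qr_Q^{-2}\chi_Q\qquad\text{on }[0,1]^4.
\]
For large $n$, $|p_\theta-1|\le2\lambda b^{2J}/\sqrt n\le2\lambda n^{-1/4}\le1/2$. For each family $\cA\subset\cD$ of disjoint cubes, let $f_\cA$ have range
\[
\Big([0,1]^4\setminus\bigcup_{Q\in\cA}Q^+\Big)\cup\{y_\cA\},\qquad\text{where }\|y_\cA-z_0\|^2=1-\sum_{Q\in\cA}\int\varphi_Q.
\]
Its reconstruction error is $\sum_{Q\in\cA}\varphi_Q$ on the unit cube, and $\|y_\cA-z_0\|^2$ at $z_0$. Hence
\[
\risk(P_\theta,f_\cA)=\frac12+\frac\lambda{2\sqrt n}\sum_{Q\in\cA}\sum_{Q'\in\cD}\theta_{Q'}a_{Q,Q'}.
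\]
With $G(\cA,\theta):=\sum_{Q\in\cA}\theta_Q|Q|$, the estimate \eqref{eq:cross} gives
\begin{align}\label{eq:gain}
\Big|\risk(P_\theta,f_\cA)-\frac12+\frac{\kappa\lambda}{2\sqrt n}G(\cA,\theta)\Big|\le\frac1{10}\cdot\frac{\kappa\lambda}{2\sqrt n}.
\end{align}

\paragraph{The Bayes risk}
Let the $\theta_Q$ be independent, with $\Pr(\theta_Q=1)=1/J$. Taking for $\cA$ the maximal cubes with $\theta_Q=1$ shows that
\[
\E\max_\cA G(\cA,\theta)\ge1-(1-1/J)^J\ge3/5.
\]
Let $\widehat\cA$ be the family chosen by a learning algorithm, and put $\pi_Q:=\Pr(Q\in\widehat\cA)$. If $\theta$ and $\theta'$ differ only at $Q$, then the chi-squared divergence of $P_{\theta'}$ from $P_\theta$ is at most $\lambda^2/n$, because $p_\theta\ge1/2$. The likelihood ratio of $n$ samples thus has second moment at most $e^{\lambda^2}=\sqrt J$. Apply the Cauchy--Schwarz inequality, and average over the other coordinates of $\theta$. This gives
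\[
\Pr(Q\in\widehat\cA\mid\theta_Q=1)\le J^{1/4}\,\Pr(Q\in\widehat\cA\mid\theta_Q=0)^{1/2}\le J^{1/4}\sqrt{2\pi_Q}.
\]
Now $\sum_Q|Q|=J$, and $\sum_Q|Q|\pi_Q\le1$ because the cubes of $\widehat\cA$ are disjoint. Therefore
\[
\E\,G(\widehat\cA,\theta)\le\sqrt2\,J^{-3/4}\sum_Q|Q|\sqrt{\pi_Q}\le\sqrt2\,J^{-1/4}\le1/5
\]
for large $n$. By \eqref{eq:gain}, the expected excess error is at least
\[
\frac{\kappa\lambda}{2\sqrt n}\Big(\frac35-\frac15-\frac15\Big)\ge c\sqrt{\frac{\log\log n}n}.
\]

\subsection{Proof of \cref{thm:intrinsic}}\label{ssec:pf_intrinsic}
\paragraph{Upper bound}
By \cref{prop:shatter,prop:count}, the class $\cG$ of restrictions of the $e_f$ to $K$ satisfies
\[
\fat(\cG,t)\le V(t):=C_{s,d}\,At^{-q}\log^3(e/t).
\]
We symmetrize and apply \cref{lem:rad}. If $q<2$, enlarge $V$ to $C_{s,d}At^{-1-q/2}$ and take $\alpha=0$. If $q=2$, take $\alpha=n^{-1/2}$. If $q>2$, take $\alpha=\min\{1,(A\log^3n/n)^{1/q}\}$. In the last two cases, $\log(e/t)\lesssim\log n$ for $t\ge\alpha$, and integration gives the stated bounds. McDiarmid's inequality gives the high-probability version.

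\paragraph{Lower bound}
We use sets $K$ and $S_\omega$ in a ball of radius $C_d$, with $\cN(K,r)\lesssim r^{-s}$ for $r\le1$. After shrinking by a factor that depends only on $s$ and $d$, these sets fit in $\cZ$, and every distribution on $K$ belongs to $\cP_{s,1}$. \Cref{lem:lower}(a) gives the bound $n^{-1/2}$. It remains to obtain $n^{-2/s}$ and $n^{-1/p}$, where $p=p(s,m)$ and $m=d-1$.

For the first, let $K$ be a cubic grid with spacing $\eps=(4n)^{-1/s}$ and $\lceil(4n)^{1/d}\rceil$ points per side. For $\eps\le r\le1$, we have $\cN(K,r)\lesssim1+n(\eps/r)^d\le1+n(\eps/r)^s\lesssim r^{-s}$. For $r<\eps$, we have $\cN(K,r)\lesssim n\le r^{-s}$. Now use \eqref{eq:shift} and \cref{lem:lower}(b).

For the second, note that $p\ge\min\{s,m\}/2>0$, by taking all $u_j=1/2$ in \eqref{eq:pq}. Let $u$ be a maximizer there, and put
\[
B:=\lceil\log_2(4n)\rceil,\qquad L:=\lceil(B+3m)/p\rceil,\qquad k_j:=\lfloor u_jL\rfloor,\qquad\eta:=2^{-L}\gtrsim n^{-1/p}.
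\]
Call a pair of integers $(j,l)$ a \emph{digit}, in \emph{position} $l$, if
\begin{align}\label{eq:digits}
1\le j\le m\qquad\text{and}\qquad L-2k_j+2\le l\le L-k_j.
\end{align}
For an integer $0\le t\le L$, the number of digits in positions greater than $t$ is at least
\[
\sum_j\phi(k_j,L-t)-m\ge L\sum_j\phi(u_j,1-t/L)-3m\ge pL-st-3m\ge B-st.
\]
In particular, there are at least $B$ digits. Keep $B$ of them, choosing those in the largest positions. For every integer $t\ge0$, at most $st$ of the kept digits are in positions $l\le t$. Let $K\subset\Reals^m$ consist of the points with coordinates
\[
z_j=\sum_{l:\,(j,l)\text{ kept}}\sigma_{j,l}2^{-l},\qquad\sigma_{j,l}\in\{0,1\}.
\]
Then $K$ has $2^B\ge4n$ points, and it is covered by at most $2^{st}$ cubes of side $2^{-t}$ for every $t$. We regard it as a subset of $\Reals^m\times\{0\}\subset\Reals^d$.

Let $\Lambda$ be the diagonal matrix with entries $2^{L-2k_j}$. For $z\in K$, the coordinates of $\Lambda z$ lie in $[0,1]$. Distinct points $x,z\in K$ differ by at least $2^{k_j-L}$ in some coordinate $j$, so $\langle x-z,\Lambda(x-z)\rangle\ge\eta$. For $\omega\in\{0,1\}^K$, let $S_\omega$ consist of the points
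\[
y_\omega(z):=\Big(\Lambda z,\ \sqrt{m+\langle z,\Lambda z\rangle-\|\Lambda z\|^2+\eta\omega_z}\Big)\in\Reals^d,\qquad z\in K.
\]
They have squared norm at most $2m+1$. For $x\in K$,
\[
\|(x,0)-y_\omega(z)\|^2=\|x\|^2-\langle x,\Lambda x\rangle+m+\langle x-z,\Lambda(x-z)\rangle+\eta\omega_z.
\]
The minimum over $z\in K$ of the sum of the last two terms is $\eta\omega_x$. \Cref{lem:lower}(b) now gives the lower bound $\eta/4\gtrsim n^{-1/p}$.

\subsection{Proof of \cref{thm:lip}}
The range of a $1$-Lipschitz map on $[0,1]^s$ has covering numbers at most $C_sr^{-s}$ for $r\le1$. This gives the upper bounds. The lower bound $n^{-1/2}$ again follows from \cref{lem:lower}(a). It remains to place the last set $K$ of \cref{ssec:pf_intrinsic} in the range of a Lipschitz map.

Use the maximizer $u_j=2^{-\lceil j/s\rceil}$, so that $2k_{j+s}\le k_j$. By \eqref{eq:digits}, the digits of the coordinates $j+s,j+2s,\dots$ occupy distinct positions, all at least $L-k_j+2$. The sum of these coordinates therefore lies in $[0,2^{k_j-L-1}]$, while distinct values of $z_j$ differ by at least $2^{k_j-L}$. Let $\pi:K\to[0,1]^s$ add up the coordinates in each residue class modulo $s$. Looking at the first coordinate in each class where $z$ and $z'$ differ, we get
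\[
\|\pi(z)-\pi(z')\|_\infty\ge\tfrac12\|z-z'\|_\infty.
\]
So $\pi^{-1}$ is $C_d$-Lipschitz on $\pi(K)$, and it extends to $[0,1]^s$ by Kirszbraun's theorem. After shrinking the configuration by a constant factor, the extension is $1$-Lipschitz.

\subsection{A bound on Rademacher averages in terms of shattering}
We use the following theorem of Rudelson and Vershynin \cite[Theorem~1.3]{rv}. Suppose that a class $\cG$ satisfies $\fat(\cG,at)\le\frac12\fat(\cG,t)$ for some $a>1$ and all $t>0$. Then, for every probability measure $\mu$ and every $t>0$, the logarithm of the size of any $t$-separated subset of $\cG$ in $L^2(\mu)$ is at most $C_a\,\fat(\cG,ct)$.

\begin{lemma}\label{lem:rad}
Let $\cG$ be a class of $[0,1]$-valued functions with $\fat(\cG,t)\le V(t)$ on $(0,1]$, where $V\ge1$ is continuous and $tV(t)$ is nonincreasing. For any $m\ge1$, any points $z_1,\dots,z_m$ and any $\alpha\in[0,1]$,
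\[
\E_\eps\sup_{g\in\cG}\Big|\frac1m\sum_{i=1}^m\eps_ig(z_i)\Big|\le C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{V(t)}\,\d t\Big).
\]
\end{lemma}

\begin{proof}
Put $V(t):=V(1)/t$ for $t>1$, and define $t_l$ by $V(t_l)=l$ for $l=1,2,\dots$. Add to the domain one new point for each $l$. Let $\cG'$ consist of all extensions of functions in $\cG$ that take a value in $[0,t_l]$ at the $l$th new point. Then $\fat(\cG',t)=\fat(\cG,t)+\lfloor V(t)\rfloor$, so
\[
\fat(\cG',4t)\le2\lfloor V(t)/4\rfloor\le\tfrac12\lfloor V(t)\rfloor\le\tfrac12\fat(\cG',t).
\]
Apply the theorem above to $\cG'$, with $a=4$ and the empirical measure of $z_1,\dots,z_m$. It bounds the $L^2$ entropy of $\cG$ at scale $t$ by $CV(ct)$, where we may assume $c\le1$. The claim follows from Dudley's chaining bound \cite{dudley}, truncated at $\min\{1,\alpha/c\}$, and a change of variables.
\end{proof}

\subsection{Two standard lower bounds}
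Part (a) below is Le Cam's two-point argument. Part (b) is a pairing argument of the kind used for quantizers in \cite{bll}.

\begin{lemma}\label{lem:lower}
Let $K\subset\cZ$ be finite, and let $\cP(K)$ be the set of distributions on $K$.
\begin{enumerate}
\item[(a)] If $K$ consists of two points at distance $r$, then $\mm_n(\cP(K))\ge cr^2/\sqrt n$.
\item[(b)] Suppose that $K$ has at least $4n$ points. Suppose also that there are a number $\eta>0$, a function $t$ on $K$, and finite sets $S_\omega\subset\cZ$, $\omega\in\{0,1\}^K$, with $\dist(z,S_\omega)^2=t(z)+\eta\omega_z$ for all $z\in K$. Then $\mm_n(\cP(K))\ge\eta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\cF$ consist of the two constant maps into $K$. Consider the two distributions with masses $\frac12\pm\frac1{4\sqrt n}$. The relative entropy between their $n$-fold products is at most $4/3$. Hence, under one of them, the algorithm picks the lighter point with probability at least $c$. Doing so costs $r^2/(2\sqrt n)$.

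(b) Choose $2n$ disjoint pairs of points of $K$. Let $\cF$ correspond to those $\omega$ with exactly one zero in each pair. Select one point from each pair, independently and uniformly, and let $P$ be uniform on the selected points. An optimal $\omega$ vanishes on all of them. The sample misses at least $n$ pairs. On each missed pair, the algorithm errs with conditional probability $1/2$, at a cost of $\eta/(2n)$. Its expected excess error is thus at least $\eta/4$.
\end{proof}

\end{document}
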